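# A RANDOMIZED PROXIMAL NEWTON-TYPE METHOD WITH QUASI-POLYNOMIAL SMOOTHED COMPLEXITY FOR SEPARABLE DC REGULARIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization, over a box in $\mathbb R^n$, of a possibly nonconvex loss with Lipschitz Hessian plus a separable, piecewise smooth difference of convex (DC) regularizer, such as SCAD, MCP, log-sum or capped $\ell_1$. The linear part of the loss is assumed to carry noise in every direction, for example nondegenerate Gaussian noise. We propose a randomized proximal Newton-type method. If the problem constants and the inverse noise level are polynomial in $n$, then with high probability the method comes within distance $\varepsilon$ of a strict local minimizer in $n^{O(\log n/\log\log n)}+O(\log\log(1/\varepsilon))$ iterations. No convexity, sparsity, error bound or nondegeneracy condition is assumed. For quadratic losses and piecewise quadratic regularizers, the local minimizer is found exactly in the real-number model.

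**Key words:** *nonconvex composite optimization, DC regularizer, proximal Newton-type method, smoothed analysis, local minimizer*

**Mathematics Subject Classification:** *90C26, 90C60, 65K05*

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g_1(x)-g_2(x),\qquad g_1(x)-g_2(x)=\sum_{i=1}^n p_i(x_i),\tag{1.1}$$

in which $f$ is smooth and $g_1,g_2$ are convex. In statistical learning, $f$ measures the fit to the data and each $p_i$ promotes sparsity. Standard choices are the log-sum penalty (LSP) [6], the smoothly clipped absolute deviation (SCAD) [10], the minimax concave penalty (MCP) [19] and the capped $\ell_1$ penalty [20]. Taking $p_i$ to be the indicator function of an interval gives box-constrained optimization.

Zhu, Wu and Li [22] proposed an inexact regularized proximal Newton-type method for (1.1) that linearizes $g_2$, and they studied its global convergence. They left its rate open, expected it to be only linear, and asked for an improvement. Behind this lies a basic question. For the convex Lasso, Newton-type methods reach high accuracy at a cost that can be bounded in advance. Is anything comparable possible with a nonconvex regularizer?

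Earlier results fall into three groups. Worst-case bounds for DC algorithms are polynomial in $1/\varepsilon$ and concern approximate criticality only [1]. Fast local convergence is known for several Newton and secant schemes under regularity conditions at the limit [3, 18, 21]. Such conditions hold after almost every linear perturbation in broad problem classes [7, 17], but these theorems do not say when the fast phase begins. Finally, global fast rates are known in statistical models that have a sparse solution and restricted strong convexity [11, 14, 15].

There are also obstructions. Computing a Karush–Kuhn–Tucker point of a box-constrained quadratic program is CLS-complete [12], that is, as hard as the general problem of finding a fixed point of gradient descent to high accuracy. Over polytopes, even approximating a local minimizer of a quadratic is NP-hard [2]. Enumerating the smooth pieces of (1.1) takes time exponential in $n$.

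We therefore adopt the viewpoint of smoothed analysis [16]. Only the linear term of $f$ is random, and everything else may be chosen by an adversary. In least squares regression with a design of full column rank, the measurement noise already supplies such a term. The difficulty is that $F$ can have exponentially many local minimizers, and the one that an algorithm approaches depends on the noise. A union bound over all of them guarantees only exponentially small margins of nondegeneracy.

This paper makes the following contributions.

1. We propose Algorithm 1. It adds to $F$ an artificial linear term that performs a Gaussian random walk ending at zero. It follows the moving problem by proximal and curvature steps, and finishes with Newton steps that keep the curvature of $g_2$.

2. Under Assumptions 2.1 and 2.2 (bounded domain, Lipschitz Hessian, piecewise smooth $p_i$, and noise in every direction), we prove that with high probability the method enters the region of quadratic convergence of a strict local minimizer within quasi-polynomially many iterations (Theorem 2.7). To our knowledge, no bound that is both subexponential in $n$ and polylogarithmic in $1/\varepsilon$ was known in this model, even for box-constrained quadratic programs.

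3. For polynomially bounded data and inverse noise level, we obtain exact local minimizers in $n^{O(\log n/\log\log n)}$ real arithmetic operations in two cases: noisy least squares of full column rank with SCAD, MCP or capped $\ell_1$, and box-constrained quadratic programs with a noisy linear term.

Several ingredients have precedents. Spreading a bounded budget along a Gaussian path and stopping at a random time is an idea used in stochastic localization [8]. Margins for *global* optima of discrete problems with random linear objectives were obtained in [5]. Weighing a union bound against the rank of a system of near-equalities is the technique of [4, 9] for local max-cut. Those two papers bound from below the progress of a sequence of discrete moves, whereas moves in (1.1) can be arbitrarily short. Our main step, Lemma 2.6, shows instead that the number of nearly degenerate coordinates falls by a logarithmic factor whenever the scale falls by a polynomial factor.

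Section 2 presents and analyzes the method. Section 3 applies the result to convex and nonconvex losses, and Section 4 concludes.

## 2 The Algorithm and Its Convergence

Norms are Euclidean or spectral. Superscripts index iterates and subscripts index coordinates.

**Assumption 2.1.** There are positive constants $L,D,\omega$ with the following properties.

(i) The domain of $p_i$ is a compact interval $X_i$ of positive length, and $X=\prod_iX_i$ has diameter at most $D$.

(ii) The function $f$ is twice continuously differentiable. On $X$, we have $\|\nabla^2f\|\le L$ and $\nabla^2f$ is $L$-Lipschitz.

(iii) The function $p_i$ is continuous on $X_i$. Finitely many *breakpoints*, including both endpoints, divide $X_i$ into pieces of length at least $\omega$. The restriction of $p_i$ to each closed piece is twice differentiable, with $|p_i''|\le L$ and $p_i''$ $L$-Lipschitz.

Both $p_i'$ and $p_i''$ may jump, in either direction, at a breakpoint.

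**Assumption 2.2.** Up to an additive constant, $f(x)=\bar f(x)-v^Tx$. The functions $\bar f,p_i$ and the initial point $x^0\in X$ are deterministic. For some $\sigma,\Delta>0$, the random vector $v$ satisfies

$$d_{\rm TV}(v+u,v)\le\|u\|/\sigma\quad\text{for all }u\in\mathbb R^n,\qquad \mathbb E\big[F(x^0)-\min F\big]\le\Delta,\tag{2.1}$$

where $d_{\rm TV}$ is the total variation distance between the laws.

By Pinsker's inequality, the first condition holds for every Gaussian vector with covariance at least $\sigma^2I$. The algorithm has access to $f$, but not to $\bar f$ or $v$ separately.

Fix an integer

$$N\ge\max\{125,\ n,\ D,\ 1/\omega,\ \Delta/L,\ L/\sigma\}.\tag{2.2}$$

Dividing $F$ by $L$ leaves (2.2) unchanged, so **we take $L=1$ in the algorithm and in all proofs of this section.**

For $t\in X_i$, let
$$\hat\partial p_i(t)=\{y\in\mathbb R:\ p_i'(t-)\le y\le p_i'(t+)\},$$
where $p_i'(t-)=-\infty$ at the left endpoint and $p_i'(t+)=+\infty$ at the right endpoint. This set is empty where $p_i'$ jumps downward.

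**Definition 2.1.** For $x\in X$, let $\mathcal I(x)$ be the set of indices $i$ for which $x_i$ is not a breakpoint. With $\mathcal I=\mathcal I(x)$, the *reduced Hessian* is
$$H(x)=[\nabla^2f(x)]_{\mathcal I\mathcal I}+\operatorname{diag}\big(p_i''(x_i)\big)_{i\in\mathcal I}.$$
Suppose that $y_i\in\hat\partial p_i(x_i)$ for all $i$. The *margin* of coordinate $i$ is
$$m_i(x,y)=\begin{cases}\text{the distance from }x_i\text{ to the nearest breakpoint},&i\in\mathcal I(x),\\ \min\{y_i-p_i'(x_i-),\ p_i'(x_i+)-y_i\},&i\notin\mathcal I(x).\end{cases}$$

Let $\kappa=\log_5N\ge3$, and let $h$ be the smallest integer with $\kappa^h>n$. The parameters of the method are

$$\rho_j=N^{-16(j+1)}\ \ (0\le j\le h),\qquad \mu=N^{-12},\qquad s=N^{-20}\rho_h,\qquad \beta=s/\mu,\qquad T=N^{32(h+2)}.\tag{2.3}$$

Note that $Ts^2=N^{-8}$.

---

**Algorithm 1** Randomized proximal Newton-type method for (1.1)

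**Initialization:** Draw $J$ uniformly from $\{1,\dots,T\}$. Independently, draw a random walk $w^0=0,w^1,w^2,\dots$ with independent $\mathcal N(0,s^2I)$ increments. Set $c^k=w^k-w^J$, $F_k(x)=F(x)-(c^k)^Tx$ and $d^0=0$.

**for** $k=1,\dots,J$ **do** Steps 1–3.

**1:** Let $z^k$ be a point with the smallest value of $F_k$ among $x^0,\dots,x^{k-1}$ and $x^{k-1}\pm\beta d^{k-1}$.

**2:** Compute
$$x^k\in\operatorname*{argmin}_x\Big\{(\nabla f(z^k)-c^k)^T(x-z^k)+\|x-z^k\|^2+\sum_ip_i(x_i)\Big\}.\tag{2.4}$$
Set $y^k=c^k-\nabla f(z^k)-2(x^k-z^k)$ and $e^k=\nabla f(x^k)+y^k-c^k$.

**3:** If $\mathcal I(x^k)=\emptyset$ or $H(x^k)\succeq\mu I$, set $d^k=0$. Otherwise, choose a unit vector $d^k$ supported on $\mathcal I(x^k)$ on which the quadratic form of $H(x^k)$ is less than $\mu$.

**end for**

**4:** Report failure unless
$$\|e^J\|\le N^6s,\qquad\min_im_i(x^J,y^J)>\rho_h,\qquad d^J=0.\tag{2.5}$$

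**5:** Starting from $\hat x^0=x^J$, generate $\hat x^1,\hat x^2,\dots$ by Newton's method applied to $F$ as a function of the coordinates in $\mathcal I(x^J)$, with the other coordinates held fixed.

---

**Remark 2.2.** Subproblem (2.4) is the thresholding step of [13]. It splits into $n$ scalar problems, which have closed-form solutions for the four regularizers above. Its optimality condition gives $y_i^k\in\hat\partial p_i(x_i^k)$, so the margins are defined. Step 3 can be carried out by symmetric Gaussian elimination on $H(x^k)-\mu I$. If past function values are stored, iteration $k$ needs a bounded number of function and derivative evaluations, one solution of (2.4), and $O(n^3+nk)$ further operations. All choices are made by fixed measurable rules, so that the output of iteration $k$ depends on the randomness only through $v+c^1,\dots,v+c^k$.

We first show that (2.5) is a certificate of success.

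**Lemma 2.3.** *If (2.5) holds, then $F$ has a strict local minimizer $x^*$ such that $F(x^*)\le F(x^0)$ and*
$$\|\hat x^l-x^*\|\le2^{-2^l},\qquad l=0,1,\dots.$$
*If $f$ is quadratic and every $p_i$ is quadratic on each of its pieces, then $\hat x^1=x^*$.*

*Proof.* Write $x=x^J$, $y=y^J$, $\mathcal I=\mathcal I(x)$ and $\rho=\rho_h$. Since $c^J=0$,
$$\|\nabla f(x)+y\|\le N^6s=N^{-2}\mu\rho.\tag{2.6}$$
Let $\mathcal B$ be the set of points within distance $\rho$ of $x$ that agree with $x$ outside $\mathcal I$, and let $\psi$ be the restriction of $F$ to $\mathcal B$. If $\mathcal I=\emptyset$, put $x^*=x$. Otherwise, the margin condition shows that $\psi$ is twice differentiable, with the $2$-Lipschitz Hessian $H(\cdot)$. Since $H(x)\succeq\mu I$ and $\rho\le\mu/4$, the function $\psi$ is $(\mu/2)$-strongly convex. On the relative boundary of $\mathcal B$, (2.6) gives
$$\psi\ge\psi(x)-N^{-2}\mu\rho^2+\mu\rho^2/4>\psi(x).$$
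Hence the minimizer $x^*$ of $\psi$ lies in the relative interior, and strong convexity gives $\|x^*-x\|\le2N^{-2}\rho$. In both cases $F(x^*)\le F(x^J)\le F(x^0)$, by Steps 1 and 2.

For $i\notin\mathcal I$, we have $|\nabla_if(x^*)+y_i|\le3N^{-2}\rho<\rho/2$. Thus $-\nabla_if(x^*)$ lies in $\hat\partial p_i(x_i^*)$, at distance at least $\rho/2$ from the endpoints of this interval. For small vectors $u$ supported on $\mathcal I$ and $q$ supported on its complement, it follows that
$$F(x^*+u+q)\ge F(x^*)+\frac\mu4\|u\|^2+\Big(\frac\rho2-\|u\|\Big)\|q\|_1-\|q\|^2.$$
So $x^*$ is a strict local minimizer.

For $\hat x^l\in\mathcal B$, the standard Newton estimate is
$$\|\hat x^{l+1}-x^*\|\le(2/\mu)\|\hat x^l-x^*\|^2.$$
Since $(2/\mu)\|\hat x^0-x^*\|\le4N^{10}\rho\le1/2$, induction shows that the errors decrease, that all iterates stay in $\mathcal B$, and that the stated bound holds. If $\psi$ is quadratic, the first Newton step is exact. □

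It remains to show that (2.5) is likely. To this end we study the *forward process*, in which Steps 1–3 are run for $k=1,\dots,3T$ with
$$c^k=w^k\quad\text{in place of}\quad c^k=w^k-w^J.$$
Lemmas 2.4–2.6 concern this process. Its $k$th iteration is measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by $v,w^1,\dots,w^k$, and later increments of $w$ are independent of $\mathcal F_k$. Define
$$G_{j,k}=F_k(x^j)-F_k(x^k)\quad(j\le k),\qquad\phi_k=\mathbb E\big[F_k(x^k)-F_k(x^0)\big].$$

The next lemma says that the motion of the problem costs nothing on average. The total expected descent is therefore bounded, however many steps are taken.

**Lemma 2.4.** *For $0\le j\le k\le3T$, we have $G_{j,k}\ge0$ and $\mathbb EG_{j,k}=\phi_j-\phi_k$. Moreover,*
$$\phi_0-\phi_{3T}\le2N^9Ts^2.\tag{2.7}$$

*Proof.* Comparing $x^k$ with $z^k$ in (2.4) and using $\|\nabla^2f\|\le1$, we get
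$$F_k(x^k)\le F_k(z^k)-\tfrac12\|x^k-z^k\|^2.\tag{2.8}$$
Together with Step 1, this proves $G_{j,k}\ge0$. Next,
$$0\ge F_k(x^k)-F_k(x^0)\ge-\big(F(x^0)-\min F\big)-D\|w^k\|.$$
So the expectations are finite, $\phi_0=0$, and
$$-\phi_{3T}\le\Delta+Ds\sqrt{3nT}\le2N=2N^9Ts^2.$$
Finally,
$$F_k(x^j)-F_k(x^0)=F_j(x^j)-F_j(x^0)-(w^k-w^j)^T(x^j-x^0).$$
The last term has mean zero, because $x^j$ is bounded and $\mathcal F_j$-measurable. Hence $\mathbb EG_{j,k}=\phi_j-\phi_k$. □

A large residual, a long displacement and a direction of small curvature each force descent. By (2.7), all three must be rare.

**Lemma 2.5.** *For every integer $1\le\ell\le T$, each of the following events has probability at most $N^{-2}$ on average over $k=1,\dots,T$:*

(a) $\|e^k\|>N^6s$;

(b) $\|x^{k+\ell}-x^k\|>\frac14N^{12}s\sqrt\ell$;

(c) $\min_im_i(x^k,y^k)>\rho_h$ *and* $d^k\ne0$.

*Proof.* (a) By the definitions in Step 2, $\|e^k\|\le3\|x^k-z^k\|$. Step 1 and (2.8) then give $\|e^k\|^2\le18G_{k-1,k}$. By Lemma 2.4, the average of $\mathbb E\|e^k\|^2$ is at most $36N^9s^2$. Markov's inequality gives the bound $36N^{-3}\le N^{-2}$.

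(b) Put $r=s\sqrt\ell$, $u=x^{k+\ell}-x^k$ and $\zeta=w^{k+2\ell}-w^{k+\ell}$. For the function $F_{k+2\ell}$, the point $x^{k+2\ell}$ is at least as good as both $x^k$ and $x^{k+\ell}$. With $[t]_+=\max\{t,0\}$, this gives
$$\begin{aligned}G_{k+\ell,k+2\ell}&\ge\big[F_{k+2\ell}(x^{k+\ell})-F_{k+2\ell}(x^k)\big]_+\\&=\big[-G_{k,k+\ell}-\zeta^Tu\big]_+\ \ge\ [-\zeta^Tu]_+-G_{k,k+\ell}.\end{aligned}$$
Given $\mathcal F_{k+\ell}$, the variable $\zeta^Tu$ is a centered Gaussian with standard deviation $r\|u\|$. Taking expectations yields
$$\frac r{\sqrt{2\pi}}\,\mathbb E\|x^{k+\ell}-x^k\|\le\phi_k-\phi_{k+2\ell}.$$
When we sum over $k$, each nonnegative difference $\phi_t-\phi_{t+1}$ is counted at most $2\ell$ times. By (2.7), the average of $\mathbb E\|x^{k+\ell}-x^k\|$ is at most $4\sqrt{2\pi}N^9r\le11N^9r$. Markov's inequality gives the bound $44N^{-3}\le N^{-2}$.

(c) This event belongs to $\mathcal F_k$. Suppose that it occurs, and put $\zeta=w^{k+1}-w^k$. Since $\beta<\rho_h$, no coordinate in $\mathcal I(x^k)$ meets a breakpoint between the two points $x^k\pm\beta d^k$. Taylor's formula gives
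$$F_{k+1}(x^k\pm\beta d^k)\le F_{k+1}(x^k)\pm\beta(e^k-\zeta)^Td^k+\tfrac12\mu\beta^2+\tfrac13\beta^3.$$
Both points are candidates in Step 1. Since $\mu\beta=s$ and $\beta\le\mu/2$,
$$G_{k,k+1}\ge\beta\,|(e^k-\zeta)^Td^k|-\tfrac23s\beta.$$
A Gaussian with standard deviation $s$ and arbitrary mean has expected absolute value at least $s\sqrt{2/\pi}$. As $\sqrt{2/\pi}-2/3>1/8$, on this event we have
$$\mathbb E[G_{k,k+1}\mid\mathcal F_k]\ge s\beta/8=N^{12}s^2/8.$$
Lemma 2.4 now bounds the average probability by $16N^{-3}\le N^{-2}$. □

A small margin need not force any additional descent, so it requires a different argument. Put $n_j=\lfloor n/\kappa^j\rfloor$, so that $n_0=n$ and $n_h=0$. Define
$$B_{j,k}=\Big\{\#\{i:m_i(x^k,y^k)\le\rho_j\}>n_j\Big\},\qquad S_j=\frac1T\sum_{k=1}^T\mathbb P(B_{j,k}).$$

**Lemma 2.6.** *We have $S_0=0$ and $S_j\le S_{j-1}+5N^{-2}$ for $j=1,\dots,h$.*

*Proof.* The first claim holds because $n_0=n$. Fix $j\ge1$ and put
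$$\rho=\rho_{j-1},\qquad\eta=\rho_j,\qquad r=N^{-12}\rho=N^4\eta,\qquad\ell=(r/s)^2=N^{32(h-j)+48}.$$
Then $\ell$ is an integer, and
$$\ell\le N^{-48}T,\qquad\rho^2\le\eta,\qquad N^6s\le\eta\le\rho/8,\qquad\rho<\omega/4.$$

Fix $1\le k\le T-\ell$. Write $(x,y,e)$ and $(x',y',e')$ for the vectors at times $k$ and $k+\ell$. Let $\zeta=w^{k+\ell}-w^k\sim\mathcal N(0,r^2I)$. By Step 2,
$$\zeta=\nabla f(x')-\nabla f(x)+(y'-y)-(e'-e).\tag{2.9}$$
Let $R_k$ be the event
$$\|x'-x\|\le\rho/4,\qquad\|\zeta\|\le\rho/4,\qquad\|e\|\le\eta,\qquad\|e'\|\le\eta.$$
On $R_k$, equation (2.9) gives $\|y'-y\|\le3\rho/4$. We will prove that
$$\mathbb P\big(B_{j,k+\ell}\cap R_k\cap B_{j-1,k}^c\big)\le N^{-2}.\tag{2.10}$$

Condition on $\mathcal F_k$, suppose that $B_{j-1,k}$ does not occur, and set
$$U=\{i:m_i(x,y)\le\rho\},\qquad\text{so that }|U|\le n_{j-1}.$$
On $R_k$, we assign to each coordinate a line or a point $\Lambda_i\subset\mathbb R^2$ lying within distance $2\eta$ of $(x_i',y_i')$.

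*Case 1: $i\notin U$ and $x_i$ is not a breakpoint.* Then $x_i'$ lies in the same open piece as $x_i$, and its margin exceeds $3\rho/4>\eta$. Let $\Lambda_i$ be the tangent line to the graph of $p_i'$ at $x_i$. Its distance from $(x_i',y_i')$ is at most $\frac12(\rho/4)^2\le\eta$.

*Case 2: $i\notin U$ and $x_i=t$ is a breakpoint.* If $x_i'>t$, then $x_i'$ lies in the adjacent open piece, and
$$y_i'=p_i'(x_i')\ge p_i'(t+)-\rho/4>y_i+3\rho/4,$$
which is impossible on $R_k$. In the same way, $x_i'<t$ is impossible. Hence $x_i'=t$, and the new margin exceeds $\rho/4>\eta$. Take $\Lambda_i=\{t\}\times\mathbb R$.

*Case 3: $i\in U$.* There is a unique breakpoint $t$ with $|x_i-t|\le\rho$. Since $|x_i'-t|\le5\rho/4<\omega/2$, it is also the breakpoint nearest to $x_i'$.

- If $m_i(x',y')\le\eta$, then $(x_i',y_i')$ is within distance $\sqrt2\,\eta$ of a point $(t,p_i'(t\pm))$ with finite second coordinate. Let $\Lambda_i$ be that point.
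- If $m_i(x',y')>\eta$ and $x_i'=t$, take $\Lambda_i=\{t\}\times\mathbb R$.
- Otherwise, let $\Lambda_i$ be the one-sided tangent line at $t$ to the graph of $p_i'$, on the side of $x_i'$. Its distance from $(x_i',y_i')$ is at most $\frac12(5\rho/4)^2\le\eta$.

In Cases 1 and 2, the set $\Lambda_i$ is determined by $\mathcal F_k$. In Case 3, it belongs to a list of at most five sets determined by $\mathcal F_k$. Consequently, $\Lambda=\prod_i\Lambda_i$ belongs to a family of at most $5^{|U|}$ affine subspaces of $\mathbb R^{2n}$ that is fixed before $\zeta$ is drawn. Furthermore,
$$\operatorname{dist}\big((x',y'),\Lambda\big)\le2\sqrt n\,\eta,\qquad\dim\Lambda=n-\#\{i:m_i(x',y')\le\eta\}.$$
If $B_{j,k+\ell}$ occurs, then $\dim\Lambda\le n-q$, where $q=n_j+1$.

Now consider the $\mathcal F_k$-measurable affine map
$$\mathcal L(a,b)=\nabla^2f(x)(a-x)+(b-y),$$
which is $\sqrt2$-Lipschitz. By (2.9), on $R_k$ we have
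$$\|\zeta-\mathcal L(x',y')\|\le\tfrac12(\rho/4)^2+2\eta\le3\eta.$$
It follows that
$$\operatorname{dist}\big(\zeta,\mathcal L(\Lambda)\big)\le6\sqrt n\,\eta.\tag{2.11}$$

Fix a member $\Lambda$ of the family with $\dim\Lambda\le n-q$, and choose $q$ orthonormal vectors normal to $\mathcal L(\Lambda)$. The components of $\zeta$ along them are independent $\mathcal N(0,r^2)$ variables. Inequality (2.11) confines each of them to a fixed interval of length $12\sqrt n\,\eta$. Its conditional probability is therefore at most
$$\Big(\frac{12\sqrt n\,\eta}{\sqrt{2\pi}\,r}\Big)^q\le\big(5\sqrt n\,N^{-4}\big)^q\le N^{-3q}.$$
On the other hand, $|U|\le n/\kappa^{j-1}<\kappa q$, so $5^{|U|}\le N^q$. A union bound gives the probability bound $N^{-2q}\le N^{-2}$, which proves (2.10).

It remains to average over time. Markov's inequality gives $\mathbb P(\|\zeta\|>\rho/4)\le16nN^{-24}$. With Lemma 2.5(a) and (b), we obtain
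$$\frac1T\sum_{k=1}^{T-\ell}\mathbb P(R_k^c)\le3N^{-2}+16N^{-23}.$$
Bound the first $\ell$ probabilities in $S_j$ by one, and apply (2.10) to the others. This gives
$$S_j\le N^{-48}+S_{j-1}+4N^{-2}+16N^{-23}\le S_{j-1}+5N^{-2}.\qquad\square$$

We can now return from the forward process to the algorithm.

**Theorem 2.7.** *Let Assumptions 2.1 and 2.2 hold, let $N$ satisfy (2.2), and apply Algorithm 1 to $F/L$. Steps 1–3 are executed at most*
$$N^{\,96+32\log n/\log(\log_5N)}$$
*times. With probability at least $1-1/N$ over $v$ and the random choices of the algorithm, the test (2.5) is passed.*

*Whenever the test is passed, $F$ has a strict local minimizer $x^*$ with $F(x^*)\le F(x^0)$ and $\|\hat x^l-x^*\|\le2^{-2^l}$ for all $l\ge0$. If $f$ is quadratic and every $p_i$ is quadratic on each of its pieces, then $\hat x^1=x^*$.*

*Proof.* The iteration bound follows from $J\le T$ and $h\le1+\log n/\log\kappa$. The assertions about $x^*$ are Lemma 2.3.

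Let $\mathcal E$ be the set of triples $(a,w,J)$ for which (2.5) fails when Steps 1–3 are applied to the functions
$$\bar f(x)+\sum_ip_i(x_i)-(a+w^k)^Tx,\qquad k=1,\dots,J.$$
The forward process corresponds to $a=v$, and it is independent of $J$. Since $n_h=0$, its failure at time $J$ implies $B_{h,J}$ or one of the events (a) and (c) in Lemma 2.5. By Lemmas 2.5 and 2.6,
$$\mathbb P\big((v,w,J)\in\mathcal E\big)\le S_h+2N^{-2}\le(5h+2)N^{-2}.$$

Algorithm 1 corresponds to $a=v-w^J$. The vector $v$ is independent of $(w,J)$. Conditioning on $(w,J)$ and using (2.1), we get
$$\mathbb P\big((v-w^J,w,J)\in\mathcal E\big)\le\mathbb P\big((v,w,J)\in\mathcal E\big)+\frac{\mathbb E\|w^J\|}\sigma.$$
The last term is at most $Ns\sqrt{nT}\le N^{-2}$. Finally, $h\le1+\log_3N$ and $N\ge125$ imply $5h+3\le N$. The failure probability is thus at most $1/N$. □

## 3 Applications

Table 1 lists the four regularizers tested in [22]. Each is even and nonnegative, with $p(0)=0$. We regard $\lambda,\theta>0$ as fixed, with $\theta>2$ for SCAD. Restricted to $[-R,R]$, where $R$ exceeds the largest breakpoint by at least one, each satisfies Assumption 2.1(iii) with constants depending only on $\lambda$ and $\theta$.

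Table 1: Regularizers covered by Theorem 2.7

| Name | $p'(t)$ for $t>0$ | Breakpoints | Piecewise quadratic |
|---|---|---|---|
| LSP | $\lambda/(\theta+t)$ | $0$ | no |
| SCAD | $\min\{\lambda,[\theta\lambda-t]_+/(\theta-1)\}$ | $0,\pm\lambda,\pm\theta\lambda$ | yes |
| MCP | $[\lambda-t/\theta]_+$ | $0,\pm\theta\lambda$ | yes |
| Capped $\ell_1$ | $\lambda$ if $t<\theta$, and $0$ if $t>\theta$ | $0,\pm\theta$ | yes |

In this section $n\ge3$. A quantity is *polynomially bounded* if it is at most $n^C$ for a constant $C$ known to the algorithm. Operation counts refer to the real-number model with square roots and exact random sampling. When $N$ is polynomially bounded, Theorem 2.7 gives $T=n^{O(\log n/\log\log n)}$.

### 3.1 Convex loss functions

The first result allows any number of samples and arbitrary correlations between the features.

**Corollary 3.1.** *Let*
$$f(x)=\sum_{j=1}^m\log\big(1+\exp(-b_ja_j^Tx)\big)-v^Tx,\qquad b_j\in\{-1,1\},\quad v\sim\mathcal N(0,\sigma^2I).$$
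*Use any regularizer of Table 1 on $X=[-R,R]^n$, with $R$ as above. Suppose that $m$, $R$, $\max_j\|a_j\|$, $\sigma$ and $1/\sigma$ are polynomially bounded. With probability at least $1-1/n$, for every $0<\varepsilon<1/4$, Algorithm 1 started at zero comes within distance $\varepsilon$ of a strict local minimizer in*
$$n^{O(\log n/\log\log n)}+\lceil\log_2\log_2(1/\varepsilon)\rceil$$
*iterations.*

*Proof.* The second and third derivatives of $t\mapsto\log(1+e^{-t})$ are bounded by one in absolute value. Assumption 2.1(ii) therefore holds whenever $L\ge\sum_j(\|a_j\|^2+\|a_j\|^3)$. Also $F(0)-\min F\le m\log2+R\|v\|_1$, so we may take $\Delta=m\log2+nR\sigma$. Theorem 2.7 applies with a polynomially bounded $N$. □

For least squares of full column rank, neither an added linear term nor a box constraint is needed.

**Corollary 3.2.** *Let $p$ be SCAD, MCP or capped $\ell_1$, and consider*
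$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\sum_ip(x_i),\qquad b=\bar b+\xi,\quad\xi\sim\mathcal N(0,\tau^2I).\tag{3.1}$$
*Suppose that $A\in\mathbb R^{m\times n}$ has full column rank, with smallest singular value $\nu$, and that $m$, $\|A\|$, $\|\bar b\|$, $1/\nu$, $\tau$ and $1/\tau$ are polynomially bounded. With probability at least $1-1/n$, an exact strict local minimizer of (3.1) can be computed from $(A,b)$ in $n^{O(\log n/\log\log n)}$ operations.*

*Proof.* Here $v=A^T\xi$ has covariance at least $\tau^2\nu^2I$. Let $x^0=0$, and let $\Delta$ be a known polynomial bound on $\frac12\mathbb E\|b\|^2$. Since the objective is nonnegative, (2.1) holds with $\sigma=\tau\nu$.

Restrict the problem to $[-R,R]^n$, with a polynomially bounded $R\ge4\sqrt{n\Delta}/\nu$ that exceeds the largest breakpoint by at least one. Take $N\ge2n$. With probability at least $1-1/(2n)$, Theorem 2.7 gives an exact strict local minimizer $x^*$ of the restricted problem with $F(x^*)\le F(0)$. The latter inequality implies $\|Ax^*-b\|\le\|b\|$, and hence $\|x^*\|\le2\|b\|/\nu$.

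By Markov's inequality, $\|b\|^2<4n\Delta$ with probability at least $1-1/(2n)$. When both events occur, $x^*$ is interior to the box and is therefore a strict local minimizer of (3.1). The operation count follows from Remark 2.2. □

No relation between $\nu^2$ and the concavity of $p$ is required, so (3.1) may be far from convex.

### 3.2 Nonconvex loss functions

Theorem 2.7 makes no use of convexity of $f$. In particular, it applies to the problem class that is CLS-complete in the worst case [12].

**Corollary 3.3.** *Let $Q$ be any symmetric matrix, and let $c\sim\mathcal N(\bar c,\sigma^2I)$. Suppose that $\|Q\|$, $\|\bar c\|$, $\sigma$ and $1/\sigma$ are polynomially bounded. With probability at least $1-1/n$, an exact strict local minimizer of*
$$\min\big\{\tfrac12x^TQx+c^Tx:\ x\in[0,1]^n\big\}$$
*can be computed from $(Q,c)$ in $n^{O(\log n/\log\log n)}$ operations.*

*Proof.* Let $p_i$ be the indicator function of $[0,1]$, and take $x^0=0$. Assumptions 2.1 and 2.2 hold with
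$$L=1+\|Q\|,\qquad D=\sqrt n,\qquad\omega=1,\qquad\Delta=n\big(\|Q\|+\|\bar c\|+\sigma\big).$$
Apply Theorem 2.7 and Remark 2.2. □

## 4 Conclusion

For losses with Lipschitz Hessian and separable piecewise smooth regularizers on a box, noise in the linear term allows a randomized method to reach quadratic convergence to a strict local minimizer after quasi-polynomially many iterations, with high probability. In this smoothed setting, the result provides the improved rate asked for in [22] for all four regularizers considered there, together with a global bound on when that rate sets in.

The theorem concerns Algorithm 1 and does not determine the rate of the method in [22]. It is a complexity result: the exponents in (2.3) are far too large for computation, and we report no numerical experiments. We have not obtained a polynomial bound. The only source of superpolynomial growth is the number of scales in Lemma 2.6, and whether it can be made constant remains open. It would also be useful to treat nonseparable regularizers, and least squares with more features than samples using the response noise alone.

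## References

[1] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, On the rate of convergence of the difference-of-convex algorithm (DCA), arXiv:2109.13566.

[2] A.A. Ahmadi and J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, *Mathematical Programming* 195 (2022) 783–792.

[3] N.T. An, Secant acceleration of DC iterations, arXiv:2612.00895.

[4] O. Angel, S. Bubeck, Y. Peres and F. Wei, Local max-cut in smoothed polynomial time, in: *Proceedings of the 49th ACM Symposium on Theory of Computing*, 2017.

[5] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing* 35 (2006) 855–881.

[6] E.J. Candès, M.B. Wakin and S.P. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, *Journal of Fourier Analysis and Applications* 14 (2008) 877–905.

[7] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM Journal on Optimization* 26 (2016) 513–534.

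[8] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probability Theory and Related Fields* 176 (2020) 737–755.

[9] M. Etscheid and H. Röglin, Smoothed analysis of local search for the maximum-cut problem, *ACM Transactions on Algorithms* 13 (2017), Article 25.

[10] J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, *Journal of the American Statistical Association* 96 (2001) 1348–1360.

[11] J. Fan, H. Liu, Q. Sun and T. Zhang, I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error, *The Annals of Statistics* 46 (2018) 814–841.

[12] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, in: *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.

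[13] P. Gong, C. Zhang, Z. Lu, J. Huang and J. Ye, A general iterative shrinkage and thresholding algorithm for non-convex regularized optimization problems, in: *Proceedings of the 30th International Conference on Machine Learning*, 2013, pp. 37–45.

[14] X. Li, L. Yang, J. Ge, J. Haupt, T. Zhang and T. Zhao, On quadratic convergence of DC proximal Newton algorithm in nonconvex sparse learning, in: *Advances in Neural Information Processing Systems*, vol. 30, 2017.

[15] P.-L. Loh and M.J. Wainwright, Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima, *Journal of Machine Learning Research* 16 (2015) 559–616.

[16] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *Journal of the ACM* 51 (2004) 385–463.

[17] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Mathematics of Operations Research* 4 (1979) 425–430.

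[18] H. Zeng, W. Ouyang and A. Milzarek, A linesearch-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization, arXiv:2602.13000.

[19] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, *The Annals of Statistics* 38 (2010) 894–942.

[20] T. Zhang, Analysis of multi-stage convex relaxation for sparse regularization, *Journal of Machine Learning Research* 11 (2010) 1081–1107.

[21] Y. Zhou and W. Dai, Joint structure identification and Newton acceleration via proximal line search for nonconvex optimization, arXiv:2609.18021.

[22] D. Zhu, C. Wu and D.-H. Li, An inexact regularized proximal Newton-type method for nonconvex composite optimization problems, *Pacific Journal of Optimization* 20 (2024) 629–644.
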